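\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\BJ}{\mathbf J}
\newcommand{\E}{\mathbb E}
\newcommand{\dbR}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\title{Cost-Sharing Rules for Time-Inconsistent Controlled Markov Chains with Smooth Distribution-Dependent Costs: A Classification}
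\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equilibrium of Mei and Yin for controlled Markov chains with time-inconsistent, distribution-dependent costs is not determined by the cost functional. It depends on how a function $G$ of the distribution is written as an average of individual costs. We classify the rules that make this choice for all smooth $G$ on all finite state spaces, subject to three axioms: linear functionals keep their usual costs, the choice commutes with maps between state spaces, and cost differences are monotone in marginal costs. Neither linearity nor continuity of the rule is assumed. Such rules correspond one-to-one to the probability measures on Kingman's simplex with one distinguished weight. A rule always has a potential exactly when this weight is a size-biased pick. Under Lipschitz assumptions on the chain, these rules describe the limits of $N$-player teams with exchangeable random weights. We also determine the rules that guarantee uniqueness for convex costs independent of the initial time, and show that the marginal cost is the only rule unaffected by an uncontrolled final period.
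\end{abstract}

\paragraph{Keywords} time-inconsistent, distribution-dependent, Markov chain, cost sharing, paintbox.

\section{Introduction}

Time-inconsistent control problems arise in economics and finance when the discounting is not exponential, or when the criterion is nonlinear in the law of the state. A plan that is optimal today may then be abandoned tomorrow. One therefore looks for an equilibrium, which is a strategy that cannot be improved to first order on a short time interval; see \cite{EL,Yong}. For distribution-dependent costs there are two closed-loop approaches. The first takes the distribution as the state and leads to a Hamilton-Jacobi equation on a space of measures (e.g., see \cite{LYZ}). The second was developed by Mei and Yin \cite{MY} for finite-state chains and by Mei and Zhu \cite{MZ} for diffusions. As in mean-field games \cite{LL}, it freezes the flow of distributions in the cost and asks that the resulting strategy reproduce this flow.

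The second approach has a peculiar feature. The cost functional sees an individual cost $g(i,\rho)$ only through its average $G(\rho)=\sum_ig(i,\rho)\rho(i)$, whereas the equilibrium depends on $g$ itself. Mei and Yin point this out in \cite[Example 3.3]{MY}. If $\bar m(\rho)$ is the mean of $\rho$ on $\{1,\dots,m\}$, then both
\begin{equation}\label{two}
g(i,\rho)=(i-\bar m(\rho))^2\quad\text{and}\quad\tilde g(i,\rho)=i^2-\bar m(\rho)^2
\end{equation}
average to the variance, and they lead to different equilibria. Mei and Yin conclude that $g$ has to be supplied by an underlying model.

In this paper, we ask which notions of equilibrium can be built from the cost functional alone. This amounts to finding the consistent rules $G\mapsto g$. We work with smooth $G$, on all finite state spaces at once, and impose three axioms. Linear functionals keep their usual costs. The rule commutes with relabeling, merging and adding states. If the marginal cost of a state relative to another is raised everywhere, its relative individual cost does not fall. Our main result, Theorem \ref{main}, says that the rules are exactly
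\[
g(i,\rho)-g(j,\rho)=\E\,\frac{G(\eta+s\delta_i)-G(\eta+s\delta_j)}{s},\qquad \eta=p_0\rho+\sum_{k\ge1}p_k\delta_{Y_k}.
\]
Here the $Y_k$ are independent samples from $\rho$, the weights $s,p_0,p_1,\dots$ are random and sum to one, and the quotient is read as a derivative if $s=0$. With $p_1\ge p_2\ge\cdots$, the law of the weights is arbitrary and is determined by the rule. Thus the axioms produce a model. The agent carries a share $s$ of the population, and faces large players of weights $p_k$ and an ocean of weight $p_0$. In \eqref{two}, $g$ comes from a rule and $\tilde g$ does not.

We then determine the rules with further properties, for chains with continuous, Lipschitz data (Assumption (A) below). Equilibria are always locally optimal for a planner exactly when $s$ is a size-biased pick from the weights (Theorem \ref{potential}). These rules describe the limits of $N$-player teams with exchangeable random weights, in which all equilibria are exactly symmetric for large $N$ (Theorem \ref{team}). Convex costs that do not depend on the initial time always give a unique equilibrium exactly for a one-parameter family of rules (Theorem \ref{convex}). Finally, only the marginal cost is unaffected by an uncontrolled final period. For Lipschitz functionals, which are allowed in \cite{MY}, this last requirement contradicts the first two axioms (Theorem \ref{idle}).

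It is classical that charging marginal costs turns a planner's problem into a potential game \cite{LL,San}. Interpolations between individual and marginal costs are studied in \cite{CDDL}. These works treat particular choices of $g$. The closest classification results belong to cooperative game theory. Dubey, Neyman and Weber \cite{DNW} describe the semivalues, which are linear by definition, by probability measures on $[0,1]$. Gopalakrishnan, Marden and Wierman \cite{GMW} characterize the sharing rules that guarantee pure equilibria in finite cost sharing games. Our third axiom, and the idea that such an axiom can replace additivity, are adapted from Young \cite{Young} and Casajus \cite{Cas}. Oceanic games go back to \cite{MS}. The random weights are those of Kingman's paintbox \cite{King}, in the distinguished form of Foucart \cite{Fou}. To our knowledge, no classification was available for functionals of a distribution.

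Section \ref{sec:pre} fixes the notation and recalls the equilibrium. Section \ref{sec:rules} classifies the rules and studies their equilibria. Section \ref{sec:game} treats the $N$-player game, and Section \ref{sec:cr} contains some remarks.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}

For a finite nonempty set $M$, let $\cP(M)$ be the set of probability measures on $M$, with metric $d(\rho,\gamma)=\sum_i|\rho(i)-\gamma(i)|$. A measure on $M$ is also regarded as a measure on any larger set. We write $\la h,\rho\ra=\sum_ih(i)\rho(i)$, and $\phi_*\rho$ for the image of $\rho$ under a map $\phi$. Sup-norms are denoted by $\|\cdot\|$.

Let $\cC(M)$ consist of the restrictions to $\cP(M)$ of smooth functions on $\dbR^M$. The derivative of $G$ in the direction $\delta_i-\delta_j$ is $\partial_{ij}G$. A function $g:M\times\cP(M)\to\dbR$ {\it represents} $G$ if $\la g(\cdot,\rho),\rho\ra=G(\rho)$ for all $\rho$. In this case
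\begin{equation}\label{balance}
g(i,\rho)=G(\rho)+\sum_j\rho(j)\,[g(i,\rho)-g(j,\rho)],
\end{equation}
so a representation is determined by its differences.

Fix $T>0$. Running and terminal costs carry the same letter and are indexed by $Z=[0,T]^2\sqcup[0,T]$. The index $z=(\tau,t)$ refers to the running cost at time $t(z)=t$, and $z=\tau$ to the terminal cost at time $t(z)=T$. In both cases $\tau$ is the initial time from which the cost is evaluated.

\subsection{Controlled Markov Chain}

A chain on $M$ is given by an action space $U$, generators $[q_t^v(i,j)]$ for $t\in[0,T]$ and $v\in U$, and a control cost $\Psi_t(i,v)$. For $h\in\dbR^M$, put
\[
\cH_t(i,v,h)=\Psi_t(i,v)+\sum_jq_t^v(i,j)h(j).
\]
Throughout the paper, every chain satisfies the following version of the hypotheses of \cite{MY}.

\medskip\noindent{\bf Assumption (A)}
\begin{itemize}
\item[(A1)] $U$ is a compact metric space. The functions $q$ and $\Psi$ are continuous in $(t,v)$ and Lipschitz in $v$, uniformly in $t$.
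\item[(A2)] $\cH_t(i,\cdot,h)$ has a unique minimizer $\psi_t[h](i)$, which is Lipschitz in $h$, uniformly in $t$.
\end{itemize}

By compactness, $\psi_t[h]$ is continuous in $(t,h)$. Give $U^M$ the maximum metric $d_U$. A {\it strategy} is a right-continuous map $\pi:[0,T)\to U^M$. Let $\mu^{t,\rho,\pi}$ be the flow of laws of the chain with rates $q_r^{\pi_r(i)}(i,j)$ started from $\rho$ at time $t$. We omit $t$ if it is zero.

A {\it frozen cost} is a continuous map $c:Z\to\dbR^M$. With $\mu=\mu^{t,\rho,\pi}$, set
\[
J_{\tau,t}(\rho,\pi;c)=\int_t^T\la\Psi_r(\cdot,\pi_r(\cdot))+c_{\tau,r},\mu_r\ra\,dr+\la c_\tau,\mu_T\ra,
\qquad\Theta^{\pi,c}_{\tau,t}(i)=J_{\tau,t}(\delta_i,\pi;c).
\]
Let $\pi^{t,\e,u}$ equal $u\in U^M$ on $[t,t+\e)$ and $\pi$ elsewhere. We call $\pi$ {\it locally optimal for $c$} if
\begin{equation}\label{locopt}
\liminf_{\e\to0^+}\frac{J_{t,t}(\delta_i,\pi^{t,\e,u};c)-J_{t,t}(\delta_i,\pi;c)}{\e}\ge0
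\quad\text{for all }t<T,\ i\in M,\ u\in U^M.
\end{equation}
The next lemma is essentially contained in \cite[Section 3]{MY}.

\begin{lemma}\label{frozen}
Each frozen cost $c$ has a unique locally optimal strategy $\pi[c]$. It does not change if a continuous function of $z$ alone is added to $c$. For each $K$ there is $L$, depending only on $K$ and the chain, such that $\|c\|,\|c'\|\le K$ implies
\begin{equation}\label{lip}
d_U(\pi_t[c],\pi_t[c'])+d\big(\mu_t^{\rho,\pi[c]},\mu_t^{\rho,\pi[c']}\big)\le L\|c-c'\|\quad\text{for all }t<T\text{ and }\rho.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Theta=\Theta^{\pi,c}$ is continuous, is bounded by $(T+1)\|c\|+T\|\Psi\|$, and solves $\partial_r\Theta_{\tau,r}(i)+c_{\tau,r}(i)+\cH_r(i,\pi_r(i),\Theta_{\tau,r})=0$ for a.e.\ $r$. Let $\mu'=\mu^{t,\rho,\pi'}$. Differentiating $\la\Theta_{\tau,r},\mu'_r\ra$ gives
\begin{equation}\label{diff}
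\begin{aligned}
&J_{\tau,t}(\rho,\pi';c)-J_{\tau,t}(\rho,\pi;c)\\
&\qquad=\int_t^T\sum_i\mu'_r(i)\big[\cH_r(i,\pi'_r(i),\Theta_{\tau,r})-\cH_r(i,\pi_r(i),\Theta_{\tau,r})\big]dr.
\end{aligned}
\end{equation}
By right-continuity,
\begin{equation}\label{spike}
\begin{aligned}
&\lim_{\e\to0^+}\frac{J_{t,t}(\rho,\pi^{t,\e,u};c)-J_{t,t}(\rho,\pi;c)}{\e}\\
&\qquad=\sum_i\rho(i)\big[\cH_t(i,u(i),\Theta_{t,t})-\cH_t(i,\pi_t(i),\Theta_{t,t})\big].
\end{aligned}
\end{equation}
Hence \eqref{locopt} is equivalent to $\pi_t=\psi_t[\Theta^{\pi,c}_{t,t}]$ for all $t<T$. By \eqref{diff} and (A1),
\[
\|\Theta^{\pi,c}_{t,t}-\Theta^{\pi',c'}_{t,t}\|\le(T+1)\|c-c'\|+C_K\int_t^Td_U(\pi_r,\pi'_r)\,dr.
\]
So, by (A2), $\pi\mapsto(\psi_t[\Theta^{\pi,c}_{t,t}])_t$ is a contraction for the complete metric $\sup_te^{-\lambda(T-t)}d_U(\pi_t,\pi_t')$ when $\lambda$ is large. Gronwall's inequality, applied first to the strategies and then to the flows, gives \eqref{lip}. Adding a function of $z$ to $c$ adds a constant vector to $\Theta_{t,t}$, which does not affect $\psi_t$.
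\end{proof}

Now let the individual costs depend on the distribution.

\medskip\noindent{\bf Assumption (B)} $g_z(i,\rho)$ is continuous in $(z,\rho)\in Z\times\cP(M)$.

\begin{definition}\label{equi}
A pair $(\rho,\pi)$ is an {\it equilibrium for $(g_z)$} if $\pi=\pi[c]$, where $c_z=g_z(\cdot,\mu^{\rho,\pi}_{t(z)})$.
\end{definition}

\begin{remark}\label{exist}
This is \cite[Definition 3.1]{MY}. Nonconstant perturbations are allowed there, but by \eqref{diff} they lead to the same notion. We do not require nonnegative costs, since constants can be added freely. An equilibrium exists for every $\rho$ by the usual Schauder argument. Indeed, the map that sends a frozen flow to the flow it generates is continuous by \eqref{lip}, and its values are equi-Lipschitz curves.
\end{remark}

If $g_z$ represents $G_z$, the cost functional of \cite{MY} is
\begin{equation}\label{cost}
\BJ_{\tau,t}(\rho,\pi)=\int_t^T\big[\la\Psi_r(\cdot,\pi_r(\cdot)),\mu_r\ra+G_{\tau,r}(\mu_r)\big]dr+G_\tau(\mu_T),\qquad\mu=\mu^{t,\rho,\pi}.
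\end{equation}
To read off costs from equilibria, we use a variant of \cite[Example 3.5]{MY}.

\begin{example}\label{test}
Let $\gamma\in\cP(M)$ have full support. Let $\beta\in\dbR^M$ satisfy $\sum_j\beta(j)=0$ and $|\beta(j)|\le\gamma(j)$. For $\lambda>0$ and $b\in\dbR$, take $U=[-1,1]$ and
\[
q^v(i,j)=\gamma(j)+v\beta(j)-\mathbf 1_{i=j},\qquad\Psi_t(i,v)=e^{t-T}\big(\tfrac\lambda2v^2-bv\big).
\]
Assumption (A) holds, and $\psi_t[h](i)=\proj_U\big((b-e^{T-t}\la h,\beta\ra)/\lambda\big)$ does not depend on $i$. Let $g_{\tau,t}=0$ and $g_\tau=g$. For a strategy independent of $i$, the quantity $\partial_t\Theta_{\tau,t}(i)-\Theta_{\tau,t}(i)$ is independent of $i$. Hence $\la\Theta_{\tau,t},\beta\ra=e^{t-T}\la c_\tau,\beta\ra$, and equilibrium strategies are constant. A constant $v$ leads from $\gamma$ to $\mu_T=\gamma+\sigma v\beta$, where $\sigma=1-e^{-T}$. Thus the equilibria starting from $\gamma$ are the solutions of
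\begin{equation}\label{testeq}
v=\proj_U\Big(\frac{b-\la g(\cdot,\gamma+\sigma v\beta),\beta\ra}{\lambda}\Big).
\end{equation}
In particular, $v=0$ is an equilibrium if and only if $b=\la g(\cdot,\gamma),\beta\ra$.
\end{example}

\section{Equilibria Determined by the Cost Functional}\label{sec:rules}

In this section, we define the rules and classify them. We then single out those that have a potential, those that give uniqueness, and those that ignore an uncontrolled final period.

\subsection{Definition of Cost-sharing Rules}

Without further requirements, the functions $G_z$ say nothing about the equilibria.

\begin{proposition}\label{anything}
{\rm(a)} Let $(g_z)$ satisfy {\rm(B)}, and let $G_z(\rho)$ be any continuous function of $(z,\rho)$. Then $(G_z)$ has a representation with the same equilibria as $(g_z)$.

{\rm(b)} Two continuous representations of the same $G$ that have the same equilibria in every chain of Example \ref{test} are equal.
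\end{proposition}

\begin{proof}
For (a), take $g_z(i,\rho)+G_z(\rho)-\la g_z(\cdot,\rho),\rho\ra$ and use Lemma \ref{frozen}. For (b), let $\beta$ be a small multiple of $\delta_i-\delta_j$. By Example \ref{test}, the equilibria determine $g(i,\gamma)-g(j,\gamma)$ for $\gamma$ of full support. Now use continuity and \eqref{balance}.
\end{proof}

So choosing a notion of equilibrium for $\BJ$ within Definition \ref{equi} is the same as choosing representations.

\begin{definition}\label{rule}
A {\it rule} $R$ assigns to each finite set $M$ and each $G\in\cC(M)$ a representation $RG$ of $G$, in such a way that the following hold.
\begin{itemize}
\item[(R1)] If $G(\rho)=\la h,\rho\ra$ for some $h\in\dbR^M$, then $RG(i,\rho)=h(i)$.
\item[(R2)] If $\phi:M\to M'$ is any map and $G\in\cC(M')$, then $R(G\circ\phi_*)(i,\rho)=RG(\phi(i),\phi_*\rho)$.
\item[(R3)] If $i,j\in M$ and $\partial_{ij}G\ge\partial_{ij}G'$ on all of $\cP(M)$, then for every $\rho$,
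\[
RG(i,\rho)-RG(j,\rho)\ge RG'(i,\rho)-RG'(j,\rho).
\]
\end{itemize}
\end{definition}

By (R1), a distribution-independent problem keeps its classical equilibrium. By (R2), nothing changes if we rename the states, merge states that the functional does not distinguish, or add unused states. By (R3), a state that becomes more costly to the population, relative to another state, does not become relatively cheaper to the individual.

\medskip\noindent{\bf Assumption (C)} $G_z\in\cC(M)$ for $z\in Z$, and $G_z$ and its derivatives of every order in $\rho$ are continuous in $(z,\rho)$.
\medskip

An {\it $R$-equilibrium} is an equilibrium for $(RG_z)$. We shall see in Remark \ref{rem}(1) that (C) implies (B) for this family.

\subsection{Classification of the Rules}

Let
\[
\Delta=\Big\{(s,p):\ s\ge0,\ p_1\ge p_2\ge\cdots\ge0,\ s+\sum_{k\ge1}p_k\le1\Big\},\qquad p_0=1-s-\sum_{k\ge1}p_k.
\]
This set is compact in the product topology. Let $\Xi$ be a Borel probability measure on $\Delta$, and let $\rho\in\cP(M)$. Take independent random variables $(s,p)\sim\Xi$, $Y_1,Y_2,\ldots\sim\rho$, and $W$ uniform on $[0,1]$. Put
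\[
\eta=p_0\rho+\sum_{k\ge1}p_k\delta_{Y_k},\qquad\delta^W_{ij}=W\delta_i+(1-W)\delta_j,
\]
and define
\begin{equation}\label{formula}
\Lambda^\Xi_{ij}G(\rho)=\E\,\partial_{ij}G(\eta+s\delta^W_{ij}),\qquad
R^\Xi G(i,\rho)=G(\rho)+\sum_j\rho(j)\Lambda^\Xi_{ij}G(\rho).
\end{equation}
The average over $W$ is $[G(\eta+s\delta_i)-G(\eta+s\delta_j)]/s$ if $s>0$, and $\partial_{ij}G(\eta)$ if $s=0$. Hence $\Lambda^\Xi_{ij}+\Lambda^\Xi_{jk}=\Lambda^\Xi_{ik}$. It follows that $R^\Xi G$ represents $G$ and that
\begin{equation}\label{differences}
R^\Xi G(i,\rho)-R^\Xi G(j,\rho)=\Lambda^\Xi_{ij}G(\rho).
\end{equation}
The point mass at $(s,p)=(0,0)$ gives the {\it marginal cost} $R^0$, with differences $\partial_{ij}G(\rho)$. The point mass at $(1,0)$ gives $R^1$, with differences $G(\delta_i)-G(\delta_j)$.

Let $M^*=M\sqcup\{*\}$, and extend each map $\phi:M\to M'$ by $\phi(*)=*$. Suppose that a probability measure $\nu_\rho$ on $\cP(M^*)$ is given for every $M$ and every $\rho\in\cP(M)$. We call this family {\it consistent} if $\xi\sim\nu_\rho$ implies $\phi_*\xi\sim\nu_{\phi_*\rho}$ for every $\phi$. The laws $\nu^\Xi_\rho$ of $s\delta_*+\eta$ form a consistent family. The converse is a form of the theorems of Kallenberg \cite{Kal} and Kingman \cite{King}; see also \cite[Theorem 2]{Fou}. We include a proof because no continuity in $\rho$ is assumed.

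\begin{lemma}\label{paintbox}
{\rm(a)} For each $\rho$, the map $\Xi\mapsto\nu_\rho^\Xi$ is weakly continuous.

{\rm(b)} In a consistent family, $\nu_\rho$ and $\nu_{\rho'}$ have a coupling $(\xi,\xi')$ with $\E\,d(\xi,\xi')\le d(\rho,\rho')$, for all $\rho,\rho'\in\cP(M)$.

{\rm(c)} Every consistent family equals $(\nu^\Xi_\rho)$ for a unique $\Xi$. Moreover, let $\mathsf u_n$ be uniform on $[n]=\{1,\dots,n\}$, let $\xi^n\sim\nu_{\mathsf u_n}$, and let $\Xi_n$ be the joint law of $\xi^n(*)$ and the decreasing rearrangement of $(\xi^n(1),\dots,\xi^n(n),0,0,\dots)$. Then $\Xi_n\to\Xi$ weakly.
\end{lemma}

\begin{proof}
(a) For fixed $(s,p)$, write $\eta=(1-s)\rho+\sum_kp_k(\delta_{Y_k}-\rho)$. The vectors $\delta_{Y_k}-\rho$ are bounded and orthogonal in $L^2$. Since $p_k\le1/k$, convergence in $\Delta$ implies convergence of $p$ in $\ell^2$. So $s\delta_*+\eta$ is continuous in $L^2$ as a function of $(s,p)$, which gives (a).

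(b) Let $\xi\sim\nu_\rho$ and $A\subset M$. Consistency under the map $\mathbf 1_A:M\to\{0,1\}$ gives $\E\,\xi(A)=\ell(\rho(A))$, for one function $\ell$ on $[0,1]$ independent of $M$ and $\rho$. Taking three-point spaces, we see that $\ell$ is additive. It is also nonnegative, so $\ell(x)=\ell(1)x\le x$.

Choose a coupling $\gamma\in\cP(M\times M)$ of $\rho$ and $\rho'$ that gives mass $d(\rho,\rho')/2$ to the off-diagonal set $A$. Let $\xi$ and $\xi'$ be the two projections of $\tilde\xi\sim\nu_\gamma$. They have the required laws, and $\E\,d(\xi,\xi')\le2\E\,\tilde\xi(A)\le d(\rho,\rho')$.

(c) By compactness, a subsequence of $(\Xi_n)$ converges to some $\Xi$. Fix $M$ and $\rho$. Take $Y_1,\dots,Y_n\sim\rho$, independent of each other and of $\xi^n$, and let $\rho_n$ be their empirical measure. Consider the image of $\xi^n$ under $k\mapsto Y_k$. Given the $Y_k$, its law is $\nu_{\rho_n}$ by consistency. Conditioning on $\xi^n$ instead shows that its unconditional law is $\nu_\rho^{\Xi_n}$. Thus
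\[
\E\,\nu_{\rho_n}=\nu_\rho^{\Xi_n}.
\]
The left side tends to $\nu_\rho$ by (b) and the law of large numbers. Along the subsequence, the right side tends to $\nu^\Xi_\rho$ by (a). This proves existence.

Now suppose that the family is $(\nu_\rho^\Xi)$. Realize $\xi^n$ with $Y_k=\lceil nV_k\rceil$, where the $V_k$ are independent and uniform on $(0,1)$. Fix $l$. Almost surely, $Y_1,\dots,Y_l$ are distinct for large $n$, and the remaining terms of $\eta$ add at most $1/n+\sum_{k>l}p_k$ to each point of $[n]$. So the ranked masses converge to $p$ coordinatewise. Hence $\Xi_n\to\Xi$, which also gives uniqueness.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
The map $\Xi\mapsto R^\Xi$ is a bijection from the Borel probability measures on $\Delta$ onto the set of rules.
\end{theorem}

\begin{proof}
By \eqref{formula} and \eqref{differences}, $R^\Xi$ satisfies (R1) and (R3). It satisfies (R2) because $\partial_{ij}(G\circ\phi_*)=(\partial_{\phi(i)\phi(j)}G)\circ\phi_*$ and the $\phi(Y_k)$ are independent with law $\phi_*\rho$. Conversely, let $R$ be a rule.

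{\it Step 1: additivity.} Fix $M$ and $\rho\in\cP(M)$. For $F\in\cC(M^*)$, put $\Phi(F)=RF(*,\rho)$. Write $x_*$ for the function $x\mapsto x(*)$ on $\cP(M^*)$. Let $\hat M=M\sqcup\{*_1,*_2\}$, and let $\chi:\hat M\to M^*$ fix $M$ and send both new points to $*$. For $F,H\in\cC(M^*)$, define
\[
G_{F,H}(x)=F(\chi_*x)+x(*_1)H(\chi_*x),\qquad x\in\cP(\hat M).
\]
The two embeddings of $M^*$ into $\hat M$, given by $*\mapsto*_1$ and $*\mapsto*_2$, pull $G_{F,H}$ back to $F+x_*H$ and $F$. By (R2),
\begin{equation}\label{key}
RG_{F,H}(*_1,\rho)-RG_{F,H}(*_2,\rho)=\Phi(F+x_*H)-\Phi(F).
\end{equation}
On the other hand, $\partial_{*_1*_2}G_{F,H}=H\circ\chi_*$. By (R3), the number \eqref{key} is therefore independent of $F$ and nondecreasing in $H$. Call it $I_\rho(H)$. Then
\[
I_\rho(H+H')=[\Phi(x_*H'+x_*H)-\Phi(x_*H')]+[\Phi(x_*H')-\Phi(0)]=I_\rho(H)+I_\rho(H').
\]

{\it Step 2: the measure.} By (R1), $\Phi(0)=0$ and $I_\rho(a)=a$ for every constant $a$. Monotonicity then gives $|I_\rho(H)|\le\|H\|$. So the additive functional $I_\rho$ is linear and positive, and it extends to all continuous functions. By the Riesz theorem, $I_\rho(H)=\int H\,d\nu_\rho$ for a unique probability measure $\nu_\rho$ on $\cP(M^*)$. For $\phi:M\to M'$ and $H\in\cC(M'^*)$, (R2) gives
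\[
I_\rho(H\circ\phi_*)=R\big((x_*H)\circ\phi_*\big)(*,\rho)=R(x_*H)(*,\phi_*\rho)=I_{\phi_*\rho}(H).
\]
Thus $(\nu_\rho)$ is consistent. By Lemma \ref{paintbox}, it equals $(\nu_\rho^\Xi)$ for some $\Xi$.

{\it Step 3: identification.} Let $G\in\cC(M)$. For $i\in M$, define $F_i(x)=G(x|_M+x(*)\delta_i)$ on $\cP(M^*)$. Applying (R2) to the map $M^*\to M$ that fixes $M$ and sends $*$ to $i$, we get $RG(i,\rho)=\Phi(F_i)$. Moreover, $F_i=F_j+x_*H$, where
\begin{equation}\label{H}
H(x)=\E\,\partial_{ij}G\big(x|_M+x(*)\delta^W_{ij}\big)
\end{equation}
is smooth. Therefore
\[
RG(i,\rho)-RG(j,\rho)=I_\rho(H)=\int H\,d\nu^\Xi_\rho=\Lambda_{ij}^\Xi G(\rho),
\]
and $R=R^\Xi$ by \eqref{balance}.

Finally, if $R=R^{\Xi'}$, then \eqref{differences} and \eqref{key} give $I_\rho(H)=\int H\,d\nu_\rho^{\Xi'}$. So $\Xi'=\Xi$ by Lemma \ref{paintbox}(c).
\end{proof}

\begin{remark}\label{rem}
(1) By \eqref{H} and Lemma \ref{paintbox}(b), $\Lambda^\Xi_{ij}G$ inherits the bound and the Lipschitz constant of $\partial_{ij}G$. Under (C), the functions $\Lambda_{ij}^\Xi G_z(\rho)$ are thus equicontinuous in $(z,\rho)$, uniformly in $\Xi$. In particular, $(RG_z)$ satisfies (B) and is Lipschitz in $\rho$, as required in \cite{MY}.

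(2) Nothing is gained by letting the cost at $z$ depend on the functionals of other times or other initial times. Suppose that $R$ acts on whole families satisfying (C), and that (R1)--(R3) hold with their hypotheses imposed for all indices at once. For fixed $z$, Steps 1 and 2 give a probability measure on $Z\times\cP(M^*)$. By (R1), its first marginal is $\delta_z$. The rest of the proof shows that the cost assigned at $z$ is $R^{\Xi_z}G_z$ for some $\Xi_z$.
\end{remark}

\begin{example}
Let $M=\{1,\dots,m\}$ with $m\ge2$, and let $G=\Var$. Then $\partial_{ij}G=i^2-j^2-2(i-j)\bar m$ is affine in $\rho$. With $\theta=1-\E s$, the measure $\eta+s\delta_{ij}^W$ has expectation $\theta\rho+(1-\theta)(\delta_i+\delta_j)/2$. Hence $\Lambda^\Xi_{ij}G=\theta\,\partial_{ij}G$, that is,
\[
R^\Xi\Var(i,\rho)=\theta\,(i-\bar m(\rho))^2+(1-\theta)\Var(\rho),\qquad0\le\theta\le1.
\]
The function $g$ in \eqref{two} is $R^0\Var$. The function $\tilde g$ comes from no rule, since its differences are nonzero and independent of $\rho$.
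\end{example}

\subsection{Rules with a Potential}

Definition \ref{equi} tests a strategy against a frozen cost. A planner would test it against \eqref{cost}. We call $(\rho,\pi)$ {\it locally optimal for $\BJ$} if, with $\mu=\mu^{\rho,\pi}$,
\begin{equation}\label{planner}
\liminf_{\e\to0^+}\frac{\BJ_{t,t}(\mu_t,\pi^{t,\e,u})-\BJ_{t,t}(\mu_t,\pi)}\e\ge0\quad\text{for all }t<T,\ u\in U^M.
\end{equation}
Here $\pi$ does not react to the change in the distribution, so this is not the notion of \cite{LYZ}. The following is the usual marginal cost principle. Note that $R^0G$ makes sense for $G$ of class $C^1$.

\begin{lemma}\label{marginal}
Let $G_z$ and its first derivatives in $\rho$ be continuous in $(z,\rho)$. Every $R^0$-equilibrium is locally optimal for $\BJ$. The converse holds if $\rho$ has full support.
\end{lemma}

\begin{proof}
Let $c_z=R^0G_z(\cdot,\mu_{t(z)})$. The perturbed flow $\mu^\e$ is within $O(\e)$ of $\mu$ on $[t,T]$. So, uniformly in $z$ with $t(z)\ge t$,
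\[
G_z(\mu^\e_{t(z)})-G_z(\mu_{t(z)})=\la c_z,\mu^\e_{t(z)}-\mu_{t(z)}\ra+o(\e).
\]
Hence the quotient in \eqref{planner} converges to the right side of \eqref{spike}, with $\mu_t$ in place of $\rho$. This gives the first claim. If $\rho$ has full support, so does $\mu_t$, since the rates are bounded. Changing $\pi_t$ at one state at a time then gives $\pi_t=\psi_t[\Theta^{\pi,c}_{t,t}]$.
\end{proof}

Let $\Pi$ be a probability measure on Kingman's simplex $\nabla=\{w:(0,w)\in\Delta\}$. For $w\in\nabla$, put $w_0=1-\sum_{k\ge1}w_k$, and let $w^{-k}$ be $w$ with its $k$th term deleted. The {\it size-biased} measure on $\Delta$ is
\[
\hat\Pi=\int\Big(w_0\,\delta_{(0,w)}+\sum_{k\ge1}w_k\,\delta_{(w_k,w^{-k})}\Big)\Pi(dw).
\]
With $w\sim\Pi$ independent of the $Y_k$, set
\[
\zeta=w_0\rho+\sum_{k\ge1}w_k\delta_{Y_k},\qquad S^\Pi G(\rho)=\E\,G(\zeta).
\]
For $N$ equal weights $1/N$, $S^\Pi G$ is the Bernstein polynomial of $G$.

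\begin{theorem}\label{potential}
For a rule $R=R^\Xi$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] For every $M$ and $G\in\cC(M)$, there is $\tilde G$ of class $C^1$ with the following property. In every chain on $M$ with zero running functional, each $R$-equilibrium for the terminal functional $G$ is locally optimal for the $\BJ$ with terminal functional $\tilde G$.
\item[\rm(ii)] For every $M$ and $G\in\cC(M)$, there is $\tilde G$ of class $C^1$ with $\partial_{ij}\tilde G=\Lambda_{ij}^\Xi G$ for all $i,j$.
\item[\rm(iii)] $\Xi=\hat\Pi$ for a probability measure $\Pi$ on $\nabla$.
\end{itemize}
In this case, under {\rm(A)} and {\rm(C)}, the $R$-equilibria for $(G_z)$ are the $R^0$-equilibria for $(S^\Pi G_z)$.
\end{theorem}

\begin{proof}
(iii)$\Rightarrow$(i). If $w$ is fixed and has finitely many nonzero terms, the product rule gives
\begin{equation}\label{product}
\partial_{ij}\E\,G(\zeta)=w_0\,\E\,\partial_{ij}G(\zeta)+\sum_{k\ge1}w_k\,\E\,\partial_{ij}G\big(\zeta-w_k\delta_{Y_k}+w_k\delta^W_{ij}\big).
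\end{equation}
For general $w$, move the mass $\e_n=\sum_{k>n}w_k$ to $w_0$. This moves every argument of $G$ and $\partial_{ij}G$ by at most $4\e_n$. So $\E\,G(\zeta)$ and the right side of \eqref{product} are the limits of their truncations, uniformly in $\rho$, and \eqref{product} persists. Integrating in $w$ yields $\partial_{ij}S^\Pi G=\Lambda^{\hat\Pi}_{ij}G$. The last assertion of the theorem now follows from Lemma \ref{frozen}, and (i) from Lemma \ref{marginal}.

(i)$\Rightarrow$(ii). In Example \ref{test}, take $b=\la RG(\cdot,\gamma),\beta\ra$. Then $v=0$ is an $R$-equilibrium. By (i) and Lemma \ref{marginal}, it is an $R^0$-equilibrium for $\tilde G$, so $b=\la R^0\tilde G(\cdot,\gamma),\beta\ra$. Taking $\beta$ proportional to $\delta_i-\delta_j$ gives (ii) at $\gamma$, and everywhere by continuity.

(ii)$\Rightarrow$(iii). We construct a random partition of the positive integers. Draw $(s,p)\sim\Xi$ and put $1$ into a distinguished box. Independently, put each other integer into the distinguished box with probability $s$, into box $k$ with probability $p_k$, and into a box of its own with probability $p_0$. We show that this partition is exchangeable.

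For a partition $\cB$ of $[n]$ and $l\in[n]$, let $\alpha_l(\cB)$ be the probability that $\cB$ is induced on $[n]$ when $l$ plays the role of $1$. For each permutation $\phi$ of $[n]$,
\begin{equation}\label{relabel}
\alpha_{\phi(l)}(\phi\cB)=\alpha_l(\cB).
\end{equation}
In particular, $\alpha_l(\cB)$ depends on $l$ only through the block $B$ containing it, and we write $\alpha_B(\cB)$.

Take $M=\{0,1\}^n$. For $B\subset[n]$, put $h_B(i)=\prod_{l\in B}i_l$ and $y_B=\la h_B,\rho\ra$. The $h_B$ form a basis of $\dbR^M$ with $h_\emptyset=1$. So the $y_B$, $B\ne\emptyset$, are affine coordinates on $\cP(M)$. Let $G=y_{\{1\}}\cdots y_{\{n\}}$. Then
\[
G(\eta+s\delta_i)=\prod_{l=1}^n\Big(s\,i_l+\sum_{k\ge1}p_k(Y_k)_l+p_0\,y_{\{l\}}\Big).
\]
Expanding the product assigns each $l$ to a box. The indices in the distinguished box form a set $B$ and contribute $s^{|B|}h_B(i)$. After averaging over the $Y_k$, each other block $C$ contributes its weights times $y_C$. Subtracting the same expression for $j$, dividing by $s$ and averaging over $(s,p)$, we get
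\[
\Lambda^\Xi_{ij}G=\sum_{\cB}\sum_{B\in\cB}\alpha_B(\cB)\,[h_B(i)-h_B(j)]\prod_{C\in\cB\setminus\{B\}}y_C.
\]
The event $s=0$ is included, since $\partial_{ij}G(\eta)$ consists of the terms with $|B|=1$. By (ii), in the interior of $\cP(M)$,
\[
\frac{\partial\tilde G}{\partial y_B}=\sum_{\cB\ni B}\alpha_B(\cB)\prod_{C\in\cB\setminus\{B\}}y_C.
\]
So $\tilde G$ is a polynomial there. Compare its mixed derivatives in $y_B$ and $y_{B'}$. Distinct partitions containing $B$ and $B'$ give distinct monomials, so $\alpha_B(\cB)=\alpha_{B'}(\cB)$ for all $B,B'\in\cB$. With \eqref{relabel}, this gives $\alpha_1(\phi\cB)=\alpha_{\phi(1)}(\phi\cB)=\alpha_1(\cB)$, which is exchangeability.

Kingman's theorem \cite{King} states that every exchangeable partition of the positive integers has the following law, for some $\Pi$ on $\nabla$. One draws $w\sim\Pi$, and puts each integer independently into box $k$ with probability $w_k$ and into a box of its own with probability $w_0$. Consider the frequency of the block of $1$, together with the ranked frequencies of the other blocks. By the law of large numbers, this pair has law $\hat\Pi$ in Kingman's construction and law $\Xi$ in ours. Hence $\Xi=\hat\Pi$.
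\end{proof}

\subsection{Uniqueness for Convex Functionals}

An individual cost $g$ is {\it monotone} if $\la g(\cdot,\rho)-g(\cdot,\rho'),\rho-\rho'\ra\ge0$ for all $\rho,\rho'$. The marginal cost of a convex functional is monotone. Very few rules share this property.

\begin{theorem}\label{convex}
For a rule $R=R^\Xi$ and any fixed $T>0$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] Whenever {\rm(A)} and {\rm(C)} hold and the $G_z$ are convex and independent of $\tau$, there is exactly one $R$-equilibrium for each initial distribution.
\item[\rm(ii)] $RG$ is monotone for every $M$ and every convex $G\in\cC(M)$.
\item[\rm(iii)] $R=\theta R^0+(1-\theta)R^1$ for some $\theta\in[0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
(iii)$\Rightarrow$(ii) holds because the differences of $R^1G$ do not depend on $\rho$.

(ii)$\Rightarrow$(iii). Let $0<\kappa<1$. Let $\varphi$ be smooth, with $\varphi'=0$ on $(-\infty,0]$ and $\varphi'$ strictly increasing on $[0,\infty)$. On $M=\{0,1,\dots,n\}$, consider the convex functional
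\[
G(x)=\sum_{a=1}^n\varphi\big(x(a)-\kappa\bar x\big),\qquad\bar x=1-x(0).
\]
It satisfies
\[
\partial_{10}G(x)=(1-\kappa)\varphi'\big(x(1)-\kappa\bar x\big)-\kappa\sum_{a=2}^n\varphi'\big(x(a)-\kappa\bar x\big).
\]
By the symmetry of $1,\dots,n$, monotonicity between $\mathsf u_n$ and $\delta_0$ says that
\begin{equation}\label{mono}
\Lambda^\Xi_{10}G(\mathsf u_n)\ge\Lambda^\Xi_{10}G(\delta_0).
\end{equation}
We evaluate both sides using $x=\eta+s\delta^W_{10}$. For $\rho=\delta_0$, we have $x(1)=\bar x=sW$ and $x(a)=0$ for $a\ge2$. So the right side is $(1-\kappa)\E\,\varphi'((1-\kappa)sW)$. For $\rho=\mathsf u_n$, we have $\bar x=1-s+sW$ and $x(1)=sW+\eta(1)$, where $\E\,\eta(1)\le1/n$. On the event $Y_1\neq1$, the sum over $a\ge2$ is at least $\varphi'(p_1-\kappa)$. Letting $n\to\infty$ in \eqref{mono} gives
\[
(1-\kappa)\,\E\Big[\varphi'\big((1-\kappa)sW\big)-\varphi'\big((1-\kappa)sW-\kappa(1-s)\big)\Big]+\kappa\,\E\,\varphi'(p_1-\kappa)\le0.
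\]
Both integrands are nonnegative. The first is positive if $0<s<1$ and $W>0$, and the second if $p_1>\kappa$. Since $\kappa$ is arbitrary, $s\in\{0,1\}$ and $p=0$ almost surely. This is (iii).

(ii)$\Rightarrow$(i) is the argument of Lasry and Lions \cite{LL}; see \cite{GMS} for finite states. Existence is in Remark \ref{exist}. Let $\pi,\pi'$ be equilibria from $\rho$, with flows $\mu,\mu'$ and frozen costs $c,c'$. By monotonicity,
\[
\big[J_{0,0}(\rho,\pi';c)-J_{0,0}(\rho,\pi;c)\big]+\big[J_{0,0}(\rho,\pi;c')-J_{0,0}(\rho,\pi';c')\big]\le0.
\]
Since nothing depends on $\tau$, \eqref{diff} writes each bracket as the integral of nonnegative terms. These terms vanish for a.e.\ $r$, so $\pi'_r(i)=\pi_r(i)$ whenever $\mu'_r(i)>0$, by (A2). Thus $\mu'$ solves the same forward equation as $\mu$. Hence $\mu'=\mu$, $c'=c$ and $\pi'=\pi$.

(i)$\Rightarrow$(ii). Suppose that $G$ is convex and $g=RG$ is not monotone. By continuity, $\la g(\cdot,\gamma')-g(\cdot,\gamma),\gamma'-\gamma\ra<0$ for some $\gamma,\gamma'$ of full support. If the segment between them is cut into equal pieces, one piece has the same property. So we may assume that $\beta=(\gamma'-\gamma)/\sigma$ is admissible in Example \ref{test}. Take $b=\la g(\cdot,\gamma),\beta\ra$ and $\lambda=b-\la g(\cdot,\gamma'),\beta\ra>0$. Then $v=0$ and $v=1$ both solve \eqref{testeq}, which contradicts (i).
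\end{proof}

\subsection{Uncontrolled Final Periods}

Suppose that during a final period the chain is uncontrolled, incurs no running cost, and has transition matrix $P$. We may then end the problem before this period, with terminal functional $G^P(\rho)=G(\rho P)$, without changing $\BJ$ at earlier times. The individual costs of the two descriptions agree if
\begin{equation}\label{kernel}
R(G^P)(i,\rho)=\sum_jP(i,j)\,RG(j,\rho P).
\end{equation}
This suggests one more axiom.
\begin{itemize}
\item[(R4)] Identity \eqref{kernel} holds for all $G,i,\rho$ whenever $P=e^Q$ for a generator $Q$.
\end{itemize}
The next theorem does not use (R3). Part (a) is in the spirit of Palais' characterization of the exterior derivative \cite{Pal}, but linearity is not assumed.

\begin{theorem}\label{idle}
{\rm(a)} $R^0$ is the only assignment of representations to the smooth functionals on all finite state spaces that satisfies {\rm(R1), (R2)} and {\rm(R4)}.

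{\rm(b)} No assignment of representations to all Lipschitz functionals on these spaces satisfies the same three axioms.
\end{theorem}

\begin{proof}
By the chain rule, $R^0$ satisfies (R4). Let $R$ satisfy the three axioms on either class.

We first prove \eqref{kernel} for every stochastic matrix $P$ from $M$ to $M'$. The matrices for which it holds for all $G$ are closed under products. By (R2), they include the matrix $P_\phi$ of each map $\phi$. Choose $\phi$ with $P(i,\phi(i))>0$ for all $i$, and write $P=\e P_\phi+(1-\e)P'$ with $0<\e<1$ and $P'$ stochastic. On $M\sqcup M'$, let $Q$ have rate $\log(1/\e)P'(i,j)$ from $i\in M$ to $j\in M'$, and no other jumps. Then $P$ is the product of the inclusion of $M$, the matrix $e^Q$, and the map equal to $\phi$ on $M$ and to the identity on $M'$. This proves the claim.

Identify $\cP(\{0,1\})$ with $[0,1]$ through the mass at $1$, and put $\Gamma(f)=Rf(1,\delta_0)$. By (R1), $\Gamma(f)=f(1)$ for affine $f$. Applying \eqref{kernel} to the matrix with rows $\rho$ and $\gamma$ gives
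\begin{equation}\label{segment}
\Gamma\big(x\mapsto G((1-x)\rho+x\gamma)\big)=\la RG(\cdot,\rho),\gamma\ra.
\end{equation}

(a) Write a smooth $f$ as $f(0)+f'(0)x+x^2f_2(x)$ with $f_2$ smooth. On $M=\{0,1,2\}$, with $x_k=x(k)$, let
\[
G(x)=f(0)+f'(0)(x_1+x_2)+4x_1x_2f_2(x_1+x_2),\qquad\rho=\delta_0.
\]
For $\gamma=\delta_1$ and $\gamma=\delta_2$, the left side of \eqref{segment} is $f(0)+f'(0)$. For $\gamma=(\delta_1+\delta_2)/2$, it is $\Gamma(f)$. The right side is linear in $\gamma$, so $\Gamma(f)=f(0)+f'(0)$. For arbitrary $G$ and $\rho$, \eqref{segment} with $\gamma=\delta_i$ now gives $RG=R^0G$.

(b) On $M=\{0,1\}$, let $G(x)=|x-\frac12|$ and let $\rho$ be uniform. For $\gamma=\delta_0$ and $\gamma=\delta_1$, the function in \eqref{segment} is $x/2$. So $RG(0,\rho)=RG(1,\rho)=\frac12$, whereas their average must be $G(\rho)=0$.
\end{proof}

\section{Time-inconsistent $N$-player Team Game}\label{sec:game}

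In this section, we obtain the rules of Theorem \ref{potential} from games whose data are the functionals $G_z$ themselves. As in \cite[Section 4]{MY}, $N\ge2$ players control independent copies $X^1,\dots,X^N$ of the chain, and each observes only his own state. Player $k$ uses a strategy $\pi^k$, and all players have initial law $\rho$.

Let $\omega_1,\dots,\omega_N\ge0$ be exchangeable random weights with sum one. They are independent of the chains and are not observed. Let $\Pi_N$ be the law on $\nabla$ of their decreasing rearrangement, and put $\zeta_t=\sum_k\omega_k\delta_{X^k_t}$. The players share one cost, which player $k$ evaluates as
\[
J^k_{\tau,t}(i)=\E\Big[\int_t^T\Big(\sum_l\omega_l\Psi_r(X^l_r,\pi^l_r(X^l_r))+G_{\tau,r}(\zeta_r)\Big)dr+G_\tau(\zeta_T)\ \Big|\ X^k_t=i\Big].
\]
The conditioning means that $X^k$ is restarted from $i$ at time $t$, while the other chains keep their laws.

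\begin{definition}
A profile $(\pi^1,\dots,\pi^N)$ is an {\it $N$-player equilibrium} if, for each $k$, inequality \eqref{locopt} holds for $J^k_{t,t}(i)$ when $\pi^k$ alone is perturbed.
\end{definition}

It is argued informally in \cite{MY} that all players use the same strategy in the limit. In the present game this holds exactly for large finite $N$, even if some weights remain of order one. No convexity is needed; compare the results on globally optimal symmetric policies in \cite{SSY}.

\begin{theorem}\label{team}
Under Assumptions {\rm(A)} and {\rm(C)}, the following hold.

{\rm(a)} There is $N_0$, independent of $\rho$ and of the law of the weights, with the following property. For $N\ge N_0$, the $N$-player equilibria are exactly the profiles $(\pi,\dots,\pi)$ for which $(\rho,\pi)$ is an $R^{\hat\Pi_N}$-equilibrium.

{\rm(b)} Suppose that $\Pi_N\to\Pi$ weakly, and choose an $N$-player equilibrium for each $N\ge N_0$. Their common strategies have a uniformly convergent subsequence, and $(\rho,\pi)$ is an $R^{\hat\Pi}$-equilibrium for each limit point $\pi$.

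{\rm(c)} Every probability measure $\Pi$ on $\nabla$ is the limit of such a sequence $(\Pi_N)$.
\end{theorem}

\begin{proof}
(a) Let $K$ be a bound and $K'$ a Lipschitz constant for all $\partial_{ij}G_z$. Fix $o\in M$, and put $\zeta_t^{-k}=\sum_{l\ne k}\omega_l\delta_{X^l_t}$. Since $\E\,\omega_k=1/N$, the cost $NJ^k_{\tau,t}(i)$ equals $J_{\tau,t}(\delta_i,\pi^k;c^k)$ up to a term that does not depend on $\pi^k$. Here
\begin{equation}\label{ck}
\begin{aligned}
c^k_z(i)&=N\,\E\big[G_z(\zeta^{-k}_{t(z)}+\omega_k\delta_i)-G_z(\zeta^{-k}_{t(z)}+\omega_k\delta_o)\big]\\
&=N\,\E\big[\omega_k\,\partial_{io}G_z(\zeta^{-k}_{t(z)}+\omega_k\delta^W_{io})\big].
\end{aligned}
\end{equation}
Thus $\|c^k\|\le K$, and a profile is an equilibrium if and only if $\pi^k=\pi[c^k]$ for all $k$.

Let $\mu^k=\mu^{\rho,\pi^k}$ and $l\ne k$. By exchangeability, $c^l_z$ is given by the last line of \eqref{ck} after the law of $X^l_{t(z)}$ is changed from $\mu^l_{t(z)}$ to $\mu^k_{t(z)}$. Couple these two laws optimally. Since $N(N-1)\E[\omega_k\omega_l]\le1$, we obtain
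\[
\|c^k-c^l\|\le N\,\E[\omega_k\omega_l]\,K'\sup_td(\mu^k_t,\mu^l_t)\le\frac{K'}{N-1}\sup_td(\mu^k_t,\mu^l_t).
\]
In an equilibrium, the supremum is at most $L\|c^k-c^l\|$ by \eqref{lip}. If $N>1+LK'$, it follows that $c^k=c^l$ and $\pi^k=\pi^l$.

For any symmetric profile with flow $\mu$, all $c^k$ are equal. Averaging \eqref{ck} over $k$ gives
\[
c^k_z(i)=\Lambda^{\hat\Pi_N}_{io}G_z(\mu_{t(z)}).
\]
By \eqref{differences}, this differs from $R^{\hat\Pi_N}G_z(i,\mu_{t(z)})$ by a function of $z$ alone. Lemma \ref{frozen} completes the proof of (a).

(b) For continuous $h$ on $\Delta$,
\[
\int h\,d\hat\Pi=\int\Big(h(0,w)+\sum_{k\ge1}w_k\big[h(w_k,w^{-k})-h(0,w)\big]\Big)\Pi(dw).
\]
We have $w_k\le1/k$, and $w^{-k}$ agrees with $w$ in its first $k-1$ terms. So the bracket tends to zero uniformly in $w$ as $k\to\infty$. The series therefore converges uniformly, and the integrand is continuous. Hence $\hat\Pi_N\to\hat\Pi$. By \eqref{H}, Lemma \ref{paintbox}(a) and Remark \ref{rem}(1), $\Lambda^{\hat\Pi_N}_{io}G_z\to\Lambda_{io}^{\hat\Pi}G_z$ uniformly on $Z\times\cP(M)$.

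The equilibrium flows are equi-Lipschitz. So any subsequence has a further subsequence along which they converge uniformly to some $\mu$. The frozen costs then converge uniformly to $c_z(i)=\Lambda_{io}^{\hat\Pi}G_z(\mu_{t(z)})$. By \eqref{lip}, the strategies converge uniformly to $\pi[c]$, and $\mu=\mu^{\rho,\pi[c]}$. Thus $(\rho,\pi[c])$ is an $R^{\hat\Pi}$-equilibrium.

(c) Regard $\Pi$ as a measure $\Xi$ on $\Delta$ with $s=0$, and take $\omega_k=\xi^N(k)$ in Lemma \ref{paintbox}(c).
\end{proof}

Equal weights lead to the marginal cost $R^0$. Giving all the weight to one player chosen at random leads to $R^1$.

\section{Concluding Remarks}\label{sec:cr}

For smooth functionals on finite state spaces, we have found all rules that satisfy (R1)--(R3), and hence all the corresponding versions of the equilibrium of \cite{MY}. Each rule describes a population with random weights. The rules with a potential come from teams, and invariance under an uncontrolled final period leaves only the marginal cost. For the variance, this selects $g$ in \eqref{two}. For Lipschitz functionals no choice satisfies (R1), (R2) and (R4), which gives a precise form to the view of Mei and Yin that a model is needed.

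Some questions remain. Our proofs use state spaces of arbitrary size, and we do not classify rules defined only on spaces with a bounded number of states. We have also kept the control cost separate from the distribution, as in \cite{MY}. It would be of interest to treat functionals of the joint law of the state and the action.

\end{document}
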